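# Mean-Square Stability Limit of the Diffusion Normalized Least Mean Square Algorithm for Cyclostationary White Inputs without the Independence Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

The diffusion normalized least mean square (DNLMS) algorithm is studied for a network with a fusion center, $M$ nodes and $N$ taps. The nodal inputs are cyclostationary white signals that feed tapped delay lines. Neither the independence assumption nor an approximation of the normalization is used. For large $N$, the mean-square stability limit is determined within constant factors for all $M$, all node weights and all rates of power variation. The limit is governed by the tails of the inputs and not by their kurtosis. Exact asymptotic values are obtained in three regimes. For Laplacian inputs and $M=o(\sqrt N)$ the limit tends to 2, whereas the existing theory predicts about $2M$. For Student and log-normal inputs it follows an explicit curve in an effective number of nodes. For very large networks it agrees with the existing theory. Conditions are also given under which the existing mean square deviation model is asymptotically exact below the true limit.

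**KEYWORDS:**

Adaptive Filters, Diffusion Algorithms, Normalized Least Mean Square Algorithm, Independence Assumption, Mean-Square Stability

## 1 INTRODUCTION

An isolated NLMS filter requires a step-size below 2. A network that averages several NLMS updates can tolerate a larger step-size and can therefore adapt faster. This paper determines how much larger the step-size can be.

Eweda, Bershad and Bermudez [1] studied this question for the DNLMS algorithm with a fusion center (FC-DNLMS) and cyclostationary white inputs. They derived a model for the mean square deviation (MSD) and, from it, the stability limit [1, eq. (75)]

$$\xi_o=\frac{2N}{1+\sum_{j=1}^M c_j^2(\psi_j+N-2)}, \tag{1}$$

where $c_j$ is the weight and $\psi_j$ the input kurtosis of node $j$. For uniform weights and large $N$, (1) is close to $2MN/(M+N)$ for every input distribution. The derivation replaces the normalizing energy by its mean and assumes slow power variations. It also uses the Independence Theory (IT), which ignores the $N-1$ samples shared by consecutive input vectors.

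Other earlier work does not settle the question. Refs. [2, 3] obtain relaxation parameters that grow with the number of averaged projections, but for independently sampled data. Exact expectation analyses of LMS [4-6] keep the delay line and show that the IT can misjudge stability, notably for heavy-tailed inputs. Their number of equations grows too quickly to treat long filters. Ref. [7] explains how rare events can dominate the mean-square behavior. Refs. [8, 9] prove stability of diffusion filters and of general random matrix products for dependent data, but for small step-sizes. To our knowledge, the dependence of the true FC-DNLMS limit on $M$, $N$ and the weights has not been determined.

The present paper removes the three approximations behind (1). Theorem 1 gives the order of the true limit for all weights and for nodes with different distributions. Theorem 2 gives exact asymptotic values. Together they show when (1) is right, and that it can be too large by an unbounded factor. Theorem 3 justifies the MSD model of [1] without the IT. The results assume a long filter and a bounded ratio between the largest and smallest power of each input. The unnormalized algorithm of [1] is not treated.

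Section 2 states the assumptions. Section 3 derives criteria for stability and divergence. Section 4 applies them to general networks, and Section 5 obtains the exact limits. Section 6 treats the MSD, and Section 7 concludes. An auxiliary inequality is proved in the Appendix.

## 2 FORMULATION OF THE PROBLEM

### 2.1 The FC-DNLMS Algorithm

Node $j$ observes $X_j(n)=[x_j(n),\ldots,x_j(n-N+1)]^T$ and $d_j(n)=X_j^T(n)H(n)+n_j(n)$. The unknown system obeys $H(n+1)=H(n)+Q(n)$. The sequences $n_j$ and $Q$ are zero-mean and white, with variance $\sigma_{nj}^2$ and covariance $\sigma_q^2I$. They are independent of each other and of the inputs. Both strategies of [1], combine-then-adapt and adapt-then-combine, give the fusion center recursion

$$W(n+1)=W(n)+\xi\sum_{j=1}^M c_j\frac{X_j(n)}{\|X_j(n)\|^2}\left[d_j(n)-X_j^T(n)W(n)\right], \tag{2}$$

with $c_j>0$ and $\sum_jc_j=1$. A term with $X_j(n)=0$ is omitted. Node-dependent step-sizes $\xi_j$ are included by setting $\xi=\sum_jc_j\xi_j$ and replacing $c_j$ by $c_j\xi_j/\xi$.

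Let $u_j(n)=X_j(n)/\|X_j(n)\|$, with $u_j=0$ if $X_j=0$. The deviation $P(n)=W(n)-H(n)$, with $P(0)$ deterministic, satisfies

$$P(n+1)=[I-\xi R(n)]P(n)+\xi\sum_jc_j\frac{n_j(n)X_j(n)}{\|X_j(n)\|^2}-Q(n). \tag{3}$$

The matrix $R(n)$ and the transition matrix are

$$R(n)=\sum_jc_ju_j(n)u_j^T(n),\qquad \Phi(n,m)=[I-\xi R(n-1)]\cdots[I-\xi R(m)]. \tag{4}$$

We write $R_J(n)$ for the part of the sum over a set $J$ of nodes. Matrix norms are spectral unless marked otherwise.

A step-size is *stable* if $E\|\Phi(n,m)\|^2$ decays exponentially in $n-m$, uniformly in $m$. Then $MSD(n)=E\|P(n)\|^2$ is bounded whenever $E\|X_j\|^{-2}<\infty$, since $\Phi(n,m+N)$ is independent of $X_j(m)$. A step-size is *divergent* if $\limsup_n n^{-1}\log E\|\Phi(n,0)\|^2>0$. Then the MSD is unbounded for some $P(0)$.

Let $\xi_-$ be the largest number such that every step-size in $(0,\xi_-)$ is stable. Let $\xi_+$ be the smallest number such that every step-size above $\xi_+$ is divergent. Thus $\xi_-\le\xi_+$, and a statement about $\xi_\pm$ applies to both.

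### 2.2 Nodal Input Models

The inputs are

$$x_j(n)=\sigma_j(n)s_j(n),\qquad 1\le\sigma_j^2(n)\le B. \tag{5}$$

The $\sigma_j(n)>0$ are deterministic and periodic, with arbitrary periods. Since (2) is invariant to rescaling the data of a node, (5) only bounds the ratio of the largest to the smallest power. All $s_j(n)$ are independent. The law of $s_j(n)$ depends only on $j$ and belongs to a fixed list of $r$ laws with zero mean, unit variance and kurtosis at most $\psi$. Symmetry is not assumed.

The letters $c,C,N_0$ denote positive constants that depend only on this list, on $B$, and on parameters declared fixed. The notation $\asymp$ means equality within such constant factors.

Condition (5) excludes exact power nulls, such as those of the fully modulated sinusoid in [1]. Some restriction of this kind is necessary. If node $j$ is active only when $n\equiv j \pmod M$, the $u_j(n)$ are orthogonal. With uniform weights, no step-size below $2M$ then diverges, whatever the laws.

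Put $\mathcal E_j(n)=E\|X_j(n)\|^2$. The diagonal matrix $D_j(n)=E[X_j(n)X_j^T(n)]/\mathcal E_j(n)$ satisfies

$$\frac{1}{BN}I\preceq D_j(n)\preceq\frac BN I. \tag{6}$$

The tail of a law is described by

$$\Lambda(t)=-\log\Pr\{|s|>t\},\qquad \Psi(T)=\max\Big\{1,\ \sup_{2\le t\le T}\frac{t^2}{\Lambda(t)}\Big\},\qquad \Psi=\Psi(\sqrt N). \tag{7}$$

Chebyshev's inequality gives $\Lambda(t)>1$ for $t\ge2$. With $\Psi_j$ the value at node $j$, the *effective number of nodes* is

$$\nu=\sum_{j=1}^M\frac1{\Psi_j}. \tag{8}$$

| Input law | $\Psi$ for large $N$ |
|---|---|
| Sub-Gaussian (Gaussian, uniform, binary) | $\asymp 1$ |
| Laplacian | $\sqrt{N/2}$ |
| Fifth power of a Gaussian | $\asymp N^{4/5}$ |
| Centered log-normal | $\asymp N/\log^2N$ |
| Student, $\alpha>4$ degrees of freedom | $\sim 2N/(\alpha\log N)$ |

## 3 STOCHASTIC ANALYSIS OF THE TRANSITION MATRIX

### 3.1 Size of a Single Update

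For a threshold $T\in[N^{1/4},\sqrt N]$, let $\hat u_j$ be $u_j$ with the entries for which $|s_j|>T$ set to zero. Let $\hat R_J=\sum_{j\in J}c_j\hat u_j\hat u_j^T$, and let $\hat R$ be the sum over all nodes.

**Lemma 1.** *For every deterministic unit vector $v$,*

$$E(v^Tu_j)^4\le CN^{-2},\qquad \|E[u_ju_j^T]-D_j\|\le CN^{-3/2}. \tag{9}$$

*If $c_j\Psi_j\le b$ for all $j\in J$, then for all $y\ge1$*

$$\Pr\{\|R_J-ER_J\|>C(\sqrt{b/N}+b)y\}\le e^{-Ny}, \tag{10}$$

$$\Pr\{\|R_J\|>C(b+1/N)y\}\le e^{-Ny}. \tag{11}$$

*Both bounds hold for $\hat R_J$ if $c_j\Psi_j(T)\le b$ for all $j\in J$.*

*Proof.* Drop the node index. Put $Y=N(v^Tu)^2$ and $\hat Y=N(v^T\hat u)^2$, which are at most $N$. Chernoff's bound and $e^{-t}\le1-t+t^2/2$ for $t\ge0$ give

$$\Pr\{\|X\|^2<N/2\}\le e^{-N/(8\psi)}.$$

Outside this event $Y\le2(v^TX)^2$, so $EY^2\le C$. The second part of (9) follows from the Cauchy-Schwarz inequality and

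$$(v^Tu)^2-(v^TX)^2/\mathcal E=(v^Tu)^2\,(1-\|X\|^2/\mathcal E).$$

The variable $\hat s=s\mathbf 1\{|s|\le T\}$ satisfies $|E\hat s|\le\psi N^{-3/4}$ and $\Pr\{|\hat s|>t\}\le e^{-t^2/\Psi(T)}$ for $t\ge2$. Hence the inner product of $v$ with the truncated input vector has a bounded fourth moment and sub-Gaussian norm at most $C\sqrt{\Psi(T)}$ [10, Sec. 2.6]. Therefore $E\hat Y^2\le C$ and $Ee^{c\hat Y/\Psi(T)}\le C$.

For $T=\sqrt N$, the probability $\Pr\{|s|>T\}$ is at most both $\psi/N^2$ and $e^{-N/\Psi}$. Thus $\Pr\{Y\ne\hat Y\}\le\sqrt\psi\,e^{-N/(2\Psi)}$, and so $Ee^{cY/\Psi}\le C$ for small $c$. By the Cauchy-Schwarz inequality,

$$E[Y^2e^{cY/(4\Psi)}]\le C\Psi\,E[Ye^{cY/(2\Psi)}]\le C\Psi .$$

It follows that $\log Ee^{t(Y-EY)}\le C\Psi t^2$ for $|t|\le c/(4\Psi)$.

The nodes are independent and $\sum_Jc_j^2\Psi_j\le b$. Chernoff's bound gives

$$\Pr\Big\{\Big|\sum_{j\in J}c_j(Y_j-EY_j)\Big|>C(\sqrt{bz}+bz)\Big\}\le2e^{-z}.$$

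Take $z=4Ny$ and a union bound over a $1/4$-net of the sphere with at most $9^N$ points [10, Ch. 4]. This proves (10). Since $\|ER_J\|\le C/N$, (11) follows. The argument for $\hat Y$ is identical. ∎

### 3.2 A Criterion for Stability

The proof below combines a block decomposition with Hölder's inequality, a standard device for random matrix products (see [9]).

**Lemma 2.** *Fix an integer $L\ge1$, $\delta\in(0,1)$ and $p>2$. Put $G_n=\max\{1,\|\Phi(n+L,n)\|\}$. Suppose that $1\le\xi\le2N$ and that, for all $n$,*

$$\Pr\{\xi\|R(n)\|>2-\delta\}\le e^{-\delta N},\qquad EG_n^{pN/L}\le1+e^{-\delta N}. \tag{12}$$

*Then, for $N\ge N_0$ and some $p'>2$ depending only on $p$,*

$$\big(E\|\Phi(n,m)\|^{p'}\big)^{1/p'}\le N^{2L}e^{-(n-m)/N^{13}}. \tag{13}$$

*In particular, $\xi$ is stable. Moreover, $\xi_-\ge2$ for every network with $N\ge N_0$.*

*Proof.* Write $A_n=\xi R(n)$. Call a block of $T_0=LN^4$ instants *good* if $\|A_n\|\le2-\delta$ throughout and $\sum_nR(n)\succeq I$.

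The block contains $N^3$ instants spaced $N$ apart, at which the $R(n)$ are independent. By (6) and (9), their sum has mean at least $N^2I/(2B)$. Its mean-square deviation in Frobenius norm is at most $N^3$. So a block is good with probability at least $1/2$.

Let $v_n$ be the trajectory of a unit vector $v$ through a good block, and let $S=\sum_nv_n^TA_nv_n$. The squared norm decreases by at least $\delta S$ over the block. Also $\|v_n-v\|^2\le2T_0S$. Hence

$$\xi\le\sum_nv^TA_nv\le2S+8T_0^2S\le10T_0^2S.$$

The transition matrix of a good block therefore has norm at most $1-\delta'$, where $\delta'=\delta\xi/(20T_0^2)$.

Divide $[m,n)$ into such blocks and a remainder. Since every $G_n\ge1$,

$$\|\Phi(n,m)\|\le(2N)^L\prod_iG_{m+iL}\ \prod_{\text{alternate blocks}}(1-\delta'\mathbf 1\{\text{good}\}).$$

Fix $2<p'<p_1<p$. Split the factors $G_{m+iL}$ by the residue of $i$ modulo $\lceil N/L\rceil+1$. The factors in each class are independent. Hölder's inequality over the classes and (12) bound the $L^{p_1}$ norm of the first product by $\exp[(n-m)e^{-\delta N}]$.

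The factors of the second product are independent. For fixed $p_2\ge1$, its $L^{p_2}$ norm is at most $2\exp[-c(n-m)/N^{12}]$. Hölder's inequality with $1/p'=1/p_1+1/p_2$ gives (13).

If $\xi<2$, take $L=1$ and $\delta=\min\{1/2,2-\xi\}$. Then $G_n=1$ and $\|A_n\|\le2-\delta$ surely. The second product alone proves stability, with $N_0$ independent of $\xi$. ∎

The following fact, obtained by integrating the tail, helps to verify (12):

$$\Pr\{V>t\}\le e^{-8Nt}\ \text{ for all } t\ge t_0\quad\Longrightarrow\quad E[e^{4NV};V>t_0]\le2e^{-4Nt_0}. \tag{14}$$

### 3.3 A Criterion for Divergence

A *pattern* confines some of the samples $s_j(n)$ to prescribed intervals. It has *cost at most* $\gamma$ if the samples of any $N$ consecutive instants obey it with probability at least $e^{-\gamma N}$. Conditioning on a pattern preserves the independence of the samples.

**Lemma 3.** *Consider a pattern of cost at most $\gamma$. Let $\mathcal B_n$ be events determined by $X_1(n),\ldots,X_M(n)$, with probability at most $1/(6N)$ given the pattern. Suppose that there are $g,g_0>0$ such that, for infinitely many $n$, $\|\Phi(n,0)\|\ge g_0g^n$ whenever the pattern is obeyed and $\mathcal B_0,\ldots,\mathcal B_{n-1}$ are avoided. If $2\log g>\gamma+1/N$, then $\xi$ is divergent.*

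*Proof.* The samples entering $\Phi(n,0)$ obey the pattern with probability at least $e^{-\gamma(n+2N)}$. We use the Lovász local lemma [11, Ch. 5] in the following form. Suppose that each of $n$ events has probability at most $1/[e(d+1)]$ and is independent of the family of all but $d$ of the others. Then none occurs with probability at least $[1-1/(d+1)]^n$. Taking $d=2N-2$ gives

$$E\|\Phi(n,0)\|^2\ge g_0^2\,g^{2n}e^{-\gamma(n+2N)-n/N}.\qquad∎$$

The free samples have little effect when the confined ones are large. Suppose that a pattern acts on a set $J$ of total weight $\bar w$, and that the confined part of each $X_j(n)$, $j\in J$, has squared norm at least $\kappa N$. Let $\tilde u_j(n)$ be that part, normalized, and put

$$\Pi(n)=\bar w^{-1}\sum_{j\in J}c_j\tilde u_j(n)\tilde u_j^T(n).$$

If $X_j'$ is the free part, then $\|u_ju_j^T-\tilde u_j\tilde u_j^T\|=\|X_j'\|/\|X_j\|$. The average $\bar w^{-1}\sum_Jc_j\|X_j'\|^2$ has mean and variance at most $CN$. By the inequalities of Chebyshev and Jensen,

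$$\|\bar w^{-1}R_J(n)-\Pi(n)\|\le C/\sqrt\kappa \tag{15}$$

except with conditional probability $1/(12N)$.

## 4 DEPENDENCE OF THE STABILITY LIMIT ON THE TAILS AND NODE WEIGHTS

For each law, select the $\lceil\Psi\rceil$ nodes of largest weight among those with that law, or all of them if there are fewer. Let $w$ be the total weight of the selected nodes.

**Theorem 1.** *For $N\ge N_0$, all $M$, all weights and all powers satisfying (5),*

$$\frac{c}{w+1/N}\le\xi_-\le\xi_+\le\frac{C}{w+1/N}. \tag{16}$$

For the proof, let $J_K$ be the set obtained by selecting $K\lceil\Psi\rceil$ nodes per law, and let $w_K\ge w$ be its weight. Then

$$c_j\Psi_j\le w_K/K\qquad\text{for } j\notin J_K. \tag{17}$$

### 4.1 Proof of the Lower Bound

The nodes of $J_1$ contribute at most $w$ to $\|R(n)\|$. By (11) and (17),

$$\Pr\{\|R(n)\|>C(w+1/N)y\}\le e^{-Ny},\qquad y\ge1.$$

If $\xi\le c/(w+1/N)$ with $c$ small, then $V=\xi\|R(n)\|$ satisfies the hypothesis of (14) with $t_0=1$. For $L=1$ we have $G_n=1$ if $V\le1$, and $G_n\le e^V$ always. Thus (12) holds with $p=4$ and $\delta=1/2$, and Lemma 2 applies.

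### 4.2 Proof of the Upper Bound

Put $\Gamma=4B$ and $\varepsilon=1/(1280\Gamma^5)$. Choose large constants $\kappa\ge16$ and $K'\ge1$ depending on $\varepsilon$. Then choose a large integer $K\ge\lceil1/\varepsilon\rceil$ depending on these, and finally $N_0$.

**Case A: $w_K\le K'/N$.** By (6) and (9), the nodes outside $J_K$ contribute a matrix with mean at least $I/(2BN)$. By (10) and (17), it deviates from its mean by at most $1/(4BN)$, except with probability $e^{-N}$. Outside this exception, all singular values of $I-\xi R(n)$ are at least 2 when $\xi\ge12BN$. Lemma 3 with the empty pattern gives $\xi_+\le12BN$. This proves (16), since $w+1/N\le(K'+1)/N$.

**Case B: $w_K>K'/N$.** Here $w+1/N\le2w_K$, so it suffices to show that $\xi_+\le C/w_K$.

*Step 1: a dominant group.* If $\max_jc_j\le\varepsilon w_K/r$, let $J$ be the heaviest single-law class of $J_K$. Otherwise let $J\subset J_K$ consist of the $\lceil1/\varepsilon\rceil$ heaviest nodes, or of all nodes if there are fewer. In both cases the weight $\bar w$ of $J$ satisfies

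$$\bar w\ge\varepsilon w_K/r,\qquad c_j\le\varepsilon\bar w\ \text{ for } j\notin J. \tag{18}$$

By (11), the nodes outside $J_K$ contribute at most $C(w_K/K+1/N)\le\varepsilon\bar w$ to $\|R\|$, except with probability $e^{-N}$. For the remaining nodes outside $J$, the Gram matrix of the vectors $\sqrt{c_j}\,u_j$ gives

$$\|R_{J_K\setminus J}\|\le\varepsilon\bar w+\sqrt Z,\qquad Z=\sum_{i\ne j\in J_K\setminus J}c_ic_j(u_i^Tu_j)^2 .$$

By (9) and Minkowski's inequality, $(EZ^2)^{1/2}\le Cw_K^2/N$. Hence $\|R-R_J\|\le3\varepsilon\bar w$, except with probability $O(N^{-2})$.

*Step 2: a pattern of bounded cost.* Suppose first that $|J|\le K\lceil2\kappa\rceil$. For each law fix an interval $[t,2t]$ or $[-2t,-t]$, $t>0$, of positive probability. Confine all samples of the nodes of $J$ to these intervals and set $\ell=N$. The cost is bounded, and $R_J=\bar w\Pi$.

Otherwise the nodes of $J$ share a law with $\Psi>2\kappa$. Pick $t\in[2,\sqrt N]$ with $t^2/\Lambda(t)\ge\Psi/2$. Then $t^2>\kappa$. For some $i\ge0$ and some sign, the interval $\pm(2^it,2^{i+1}t]$ has probability at least $2^{-i-2}e^{-\Lambda(t)}$. This probability is at most $4^{-i}t^{-2}$, so $2^{-i}\ge t^2e^{-\Lambda(t)}/4$. The probability is therefore at least $e^{-2\Lambda(t)}$.

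Set $\ell=\lceil\kappa N/t^2\rceil\in[16,N]$. For $j\in J$, confine $s_j(n)$ to this interval whenever $n\bmod N<\ell$. The cost is at most $2|J|\ell\Lambda(t)/N\le16K\kappa$, and (15) applies.

In both constructions let $I_n$ be the set of taps that hold confined samples at time $n$. Then $|I_n|=\ell$ and $|I_n\cap I_{n+1}|\ge\ell/2$. The entries of $\Pi(n)$ lie in $[1/(\Gamma\ell),\Gamma/\ell]$ on $I_n\times I_n$ and vanish elsewhere. If $\xi\bar w\ge1/\varepsilon$, then

$$I-\xi R(n)=-\xi\bar w\,[\Pi(n)+\Delta(n)],\qquad\|\Delta(n)\|\le5\varepsilon,$$

outside an event $\mathcal B_n$ of conditional probability at most $1/(6N)$.

*Step 3: an invariant cone.* Let $v^+$ and $v^-$ be the entrywise positive and negative parts of $v$. Put $\mu_n(v)=\ell^{-1/2}\sum_{i\in I_n}v_i^+$ and consider the cone

$$\|v^-\|\le\mu_n(v)/(2\Gamma^2),\qquad\|v\|\le16\Gamma^2\mu_n(v). \tag{19}$$

It contains the indicator vector of $I_n$. Let $v$ satisfy (19) and write $\mu=\mu_n(v)$. The entries of $\Pi(n)v$ lie in $[\mu/(2\Gamma\sqrt\ell),\ \Gamma\mu/\sqrt\ell]$ on $I_n$ and vanish elsewhere. Also $\|\Delta(n)v\|\le\mu/(16\Gamma^3)$. So $v'=[\Pi(n)+\Delta(n)]v$ satisfies

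$$\mu_{n+1}(v')\ge\frac{\mu}{8\Gamma},\qquad\|v'^-\|\le\frac{\mu}{16\Gamma^3},\qquad\|v'\|\le2\Gamma\mu .$$

Thus $v'$ satisfies (19) at time $n+1$. Lemma 3 applies with $g=\xi\bar w/(8\Gamma)$ and a bounded cost. It gives $\xi_+\le C/\bar w$, and (18) completes the proof. ∎

### 4.3 Consequences for Design

**Corollary.** *Let $N\ge N_0$.*

1. *For a common law and uniform weights, $\xi_\pm\asymp\min\{N,1+M/\Psi\}$.*
2. *For sub-Gaussian laws and any weights, $\xi_\pm\asymp\min\{N,1/\max_jc_j\}$.*
3. *The supremum of $\xi_\pm$ over the weights is $\asymp\min\{N,1+\nu\}$. This order is attained by $c_j=1/(\nu\Psi_j)$.*

*Proof.* In the first case $w=\min\{1,\lceil\Psi\rceil/M\}$. In the second, $w\asymp\max_jc_j$. For the third, a class of $M'$ nodes with a common law contributes to $w$ at least the fraction $\min\{1,\Psi/M'\}\ge\min\{1,1/\nu\}$ of its weight. So $w\ge\min\{1,1/\nu\}$. The stated weights give $w\le\min\{1,2r/\nu\}$. ∎

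For uniform weights, (1) has the right order for all $M$ and large $N$ exactly when $\Psi$ stays bounded, that is, when the input is sub-Gaussian. A Laplacian input and a bounded input with the same kurtosis have limits of different orders when $M=N$.

For unequal weights, (1) can fail even for Gaussian inputs. Take $M\le N$, $c_1=M^{-1/2}$ and the other weights equal. Then (1) is of order $M$, while the true limit is of order $\sqrt M$.

## 5 EXACT STABILITY LIMITS FOR UNIFORM WEIGHTS

In this section all nodes have the same law and $c_j=1/M$, so $\nu=M/\Psi$. Limits are taken as $N\to\infty$. The number of nodes and the powers may depend on $N$.

Call the law *regular of index* $\beta\in[0,2)$ if, for every $a>1$, as $t\to\infty$,

$$\Lambda(at)/\Lambda(t)\to a^\beta,\qquad-\log\Pr\{t<s\le at\}\sim\Lambda(t).$$

Then $\Psi(T)\sim T^2/\Lambda(T)$ [12, Thm. 1.5.3]. The index is 1 for the Laplacian law, $2/5$ for the fifth power of a Gaussian, and 0 for the Student and log-normal laws. Define

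$$\phi(\nu)=\begin{cases}e^{\nu},&0\le\nu\le1,\\ e\,\nu,&\nu\ge1.\end{cases} \tag{20}$$

**Theorem 2.**

*(a) If the law is regular and $\nu\to0$, then $\xi_\pm\to2$.*

*(b) If the law is regular of index 0, $\nu=o(N)$ and $\log(1+\nu)=o(\Lambda(\sqrt N))$, then $\xi_\pm\sim2\phi(\nu)$.*

*(c) For any law, if $\nu/N\to\infty$ and the powers vary slowly, in the sense that $\sup_{j,n}\|ND_j(n)-I\|\to0$, then $\xi_\pm\sim2N$.*

Part (a) shows that $o(\sqrt N)$ Laplacian nodes have asymptotically the stability range of a single node. Part (b) covers log-normal inputs for $M=o(N^2/\log^2N)$ and Student inputs for $M\le N^{1+o(1)}$. For example, $M=N$ Student nodes have the limit $e\alpha\log N$ asymptotically, whereas (1) gives about $N$. Part (c) confirms (1) for very large networks.

The lower bound in (a) is part of Lemma 2. By (a) and passage to subsequences, it suffices to prove (b) when $\nu\ge\nu_0$ for a fixed $\nu_0>0$.

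### 5.1 Counting the Large Samples

Assume the hypotheses of (b), with $\nu\ge\nu_0$. Choose $T\ge N^{1/4}$ with $T/\sqrt N\to0$ so slowly that $\Lambda(T)\sim\Lambda(\sqrt N)\sim N/\Psi$. Then $\Psi(T)=o(\Psi)$.

Let $\theta(n)$ be the fraction of nodes with $|s_j(n)|>T$, and let $\Theta(n)=\mathrm{Diag}[\theta(n),\ldots,\theta(n-N+1)]$. Define $\check R$ as $R$ with $u_j$ replaced by $\check u_j=u_j-\hat u_j$. The matrix $\check u_j\check u_j^T$ is dominated by the coordinate projection on the support of $\check u_j$. Hence $\check R(n)\preceq\Theta(n)$.

For a block $[n,n+L)$ of fixed length put

$$k=\max_{1\le i\le N}\sum_{l<L}\theta(n+l-i+1),\qquad\eta=\nu k,\qquad\zeta=\nu\max_{l<L}\|\hat R(n+l)\| .$$

Throughout the block,

$$\nu\|R\|\le2(\eta+\zeta),\qquad\nu\|R-\check R\|\le2\sqrt{\eta\zeta}+\zeta. \tag{21}$$

The number $\eta\Psi=kM$ is the maximum of $N$ binomial counts, each with mean $MLe^{-\Lambda(T)}$. Chernoff's bound and Lemma 1 give

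$$\Pr\{\eta\ge t\}\le N\Big(\frac{eL\nu e^{-\Lambda(T)}}{t}\Big)^{t\Psi}\le e^{-(1-o(1))Nt},\qquad\Pr\{\zeta>\varepsilon_Ny\}\le Le^{-Ny}. \tag{22}$$

The first bound is uniform in $t\ge t_0$ for each fixed $t_0>0$. In the second, $y\ge1$ and $\varepsilon_N=C[\Psi(T)/\Psi+\nu/N]\to0$.

### 5.2 Stability in Part (b)

The constant in (b) comes from the following inequality, proved in the Appendix.

**Lemma 4.** *Let $\nu,k>0$, $q=e^{-\nu k/2}$, $\theta_l\in[0,1]$ and $\sum_l\theta_l\le k$. Let $z_l$ be a finite real sequence with $z_l=0$ whenever $\theta_l=0$. Then, with $0/0=0$,*

$$\frac1{\phi(\nu)}\sum_l\frac{z_l^2}{\theta_l}+2\sum_{h<l}q^{\,l-h}z_lz_h\ge0. \tag{23}$$

Fix $\varepsilon\in(0,1)$. Let $\nu_1=(1-\varepsilon)\nu$ and $1\le\xi\le2(1-\varepsilon)\phi(\nu_1)$. Since $\phi(\nu)/\nu$ is nonincreasing, $\phi(\nu_1)\ge(1-\varepsilon)\phi(\nu)$, and $\xi\le C_0\nu$ with $C_0=2\phi(\nu_0)/\nu_0$. It suffices to verify (12) in this range. Fix $L\ge4C_0/\varepsilon^2$.

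*Step 1: the large samples alone.* Let $\check\Phi$ be the transition matrix of the block with $R$ replaced by $\check R$. If $k=0$, then $\check\Phi=I$. Otherwise put

$$A_l=\xi\check R(n+l),\qquad v_{l+1}=v_l-A_lv_l,\qquad q=e^{-\nu_1k/2},\qquad z_l=q^lA_lv_l .$$

Then

$$q^lv_l=q^lv_0-\sum_{h<l}q^{\,l-h}z_h .$$

Let $\theta_{li}$ be the $i$-th diagonal entry of $\Theta(n+l)$. Since $A_l\preceq\xi\Theta(n+l)$, the entry $z_{li}$ vanishes when $\theta_{li}=0$, and $z_l^Tq^lv_l\ge\xi^{-1}\sum_iz_{li}^2/\theta_{li}$. Multiply the last display by $z_l^T$ and sum over $l<L$. With $Z_i=\sum_l|z_{li}|$, this gives

$$\sum_{i=1}^N\Big[\frac1\xi\sum_l\frac{z_{li}^2}{\theta_{li}}+\sum_{h<l}q^{\,l-h}z_{li}z_{hi}\Big]\le\sum_{i=1}^N|v_{0i}|Z_i .$$

By Lemma 4 with $\nu_1$, each bracket is at least $(\varepsilon/\xi)\sum_lz_{li}^2/\theta_{li}\ge\varepsilon Z_i^2/(\xi k)$. Hence $\|Z\|\le(\xi k/\varepsilon)\|v_0\|$. Also $\|q^Lv_L\|\le\|v_0\|+\|Z\|$ and $\xi k\le C_0\eta$. Therefore

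$$\log\|\check\Phi\|\le\frac{C_0\eta}{\varepsilon}+\frac{L(1-\varepsilon)\eta}{2}\le\frac{L(1-\varepsilon/2)\eta}{2}. \tag{24}$$

*Step 2: all samples.* We claim that

$$\log G_n\le\frac{L(1-\varepsilon/4)\eta}{2}+C\zeta. \tag{25}$$

Put $\eta_0=1/(4C_0)$. If $\eta,\zeta\le\eta_0$, then (21) gives $\xi\|R\|\le1$ throughout the block, so $G_n=1$.

In general, (21) gives $\log G_n\le L\log(1+2C_0\eta)+2LC_0\zeta$. This proves (25) when $\eta$ exceeds a constant $\eta_1$. It also proves (25) when $\eta\le\eta_1$ and $\zeta\ge\zeta_0$, for any fixed $\zeta_0>0$.

There remains the case $\eta_0\le\eta\le\eta_1$ and $\zeta<\zeta_0$. All $L$ factors are then bounded. By (21), a small $\zeta_0\le\eta_0$ ensures that $\|\Phi(n+L,n)-\check\Phi\|\le L\varepsilon\eta_0/8$. Then (24) implies (25).

*Step 3: averaging.* By (22), the event $\{\max(\eta,\zeta)>\eta_0\}$ has probability at most $e^{-cN}$. Also by (22), $Ee^{aN\eta}=e^{o(N)}$ for each fixed $a\in(0,1)$, and $Ee^{aN\zeta}=e^{o(N)}$ for each fixed $a>0$.

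Choose $p>2$ with $p(1-\varepsilon/4)<2$. Apply Hölder's inequality to the indicator of this event and the two exponentials arising from (25). The result is $EG_n^{pN/L}\le1+e^{-c'N}$ for some $c'>0$. Thus (12) holds, and Lemma 2 proves stability.

### 5.3 Divergence in Parts (a) and (b)

Let $J$ consist of $\min\{M,\lceil\Psi\rceil\}$ nodes, so that $\bar w=|J|/M\sim\min\{1,1/\nu\}$. Put $\rho=\xi\bar w/2$ and fix $\delta\in(0,1)$. By (20), it suffices to show that, for large $N$, every $\xi$ with

$$\rho\ge(1+\delta)e^{\min\{\nu,1\}}$$

is divergent.

For $j\in J$ and $n\equiv0,1\pmod N$, confine $x_j(n)$ to $[\kappa\sqrt N,(\kappa+1)\sqrt N]$, where $\kappa$ is a large constant. By regularity, the cost is at most $(2+o(1))\kappa^\beta|J|/\Psi$. In both (a) and (b), this is $2\min\{\nu,1\}+o(1)$.

Let $u(n)$ have the entries $1/\sqrt2$ at the two confined taps and zeros elsewhere. Then $u^T(n)u(n')=1/2$ for $|n-n'|=1$, and $u^T(n)u(n')=0$ for $2\le|n-n'|\le N-2$. Each $\tilde u_j(n)$ is within $C/\kappa$ of $u(n)$.

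Nodes outside $J$ exist only in (b) with $\nu>1$, where $\bar w\ge1/\nu$. They are independent of the pattern. By (21) and (22), their contribution exceeds any fixed fraction of $\bar w$ only with exponentially small probability. Hence, for any fixed $\varepsilon>0$, (15) with $\kappa$ large gives

$$\big\|I-\xi R(n)-[I-2\rho\,u(n)u^T(n)]\big\|\le\varepsilon\rho \tag{26}$$

outside an event $\mathcal B_n$ of conditional probability at most $1/(6N)$.

Consider $L$ steps of the unperturbed recursion $v_{i+1}=v_i-2\rho e_iu(n+i)$, where $e_i=u^T(n+i)v_i$. The inner products above give $e_i=u^T(n+i)v_0-\rho e_{i-1}$, with $e_{-1}=0$. Define

$$a_n=\sum_{i<L}(-\rho)^{-i}u(n+i),\qquad b_n=2\sum_{i<L}(-\rho)^{i+1-L}u(n+i).$$

Both have norm at most $C_\delta=2(1+\delta)/\delta$, and $a_{n+L}^Tb_n=1$ if $N>2L$. Solving the recursion for $e_i$ gives

$$|e_i-(-\rho)^ia_n^Tv_0|\le\frac{\|v_0\|}{\rho-1}.$$

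Since $v_L=v_0-2\rho\sum_{i<L}e_iu(n+i)$, it follows that

$$\|(-\rho)^{-L}v_L-b_na_n^Tv_0\|\le(1+LC_\delta)\rho^{-L}\|v_0\|.$$

Choose $L$ large and then $\varepsilon$ small, both depending only on $\delta$. Each unperturbed factor has norm at most $2\rho$. So, if (26) holds on the block,

$$\|(-\rho)^{-L}\Phi(n+L,n)-b_na_n^T\|\le\frac1{8C_\delta^2}.$$

Suppose that $\|v\|\le2C_\delta|a_n^Tv|$, and let $v'=(-\rho)^{-L}\Phi(n+L,n)v$. Then

$$|a_{n+L}^Tv'|\ge\tfrac34|a_n^Tv|,\qquad\|v'\|\le\tfrac32C_\delta|a_n^Tv|\le2C_\delta|a_{n+L}^Tv'| .$$

The condition on $v$ therefore propagates from block to block. It holds at $n=0$ for $v=b_{-L}$. Lemma 3 applies with $g=\rho(3/4)^{1/L}$. For large $L$, $2\log g$ exceeds $2\min\{\nu,1\}$ by a fixed positive amount, so $\xi$ is divergent.

### 5.4 Very Large Networks

In part (c), use (9) and (10) with $b=1/\nu=o(1/N)$. They show that $V=2\|NR(n)-I\|$ satisfies $\Pr\{V>\varepsilon_Ny\}\le e^{-Ny}$ for $y\ge1$, where $\varepsilon_N\to0$.

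Let $1\le\xi\le(2-2\delta)N$ and $L=1$. Then $G_n\le e^V$, and $\xi\|R(n)\|\le2-\delta$ unless $V>\delta$. So (14) gives (12), and $\xi$ is stable.

Let $\xi\ge(2+2\delta)N$. Then $\xi R(n)\succeq(2+\delta)I$, except with probability $e^{-N}$. Lemma 3 with the empty pattern and $g=1+\delta$ proves divergence. This completes the proof of Theorem 2. ∎

## 6 MSD BEHAVIOR AND COMPARISON WITH THE INDEPENDENCE THEORY

Let $\bar D=\sum_jc_jD_j$, and let $\bar D_i$ and $D_{ji}$ be the diagonal entries of $\bar D$ and $D_j$ at time $n$. The model [1, eqs. (65)-(68)] is $MSD_{\rm IT}(n)=\sum_i\tilde K_i(n)$, where $\tilde K_i(0)=P_i^2(0)$ and

$$\tilde K_i(n+1)=(1-\xi\bar D_i)^2\tilde K_i(n)+\xi^2\sum_jc_j^2D_{ji}\Big[(\psi_j-2)D_{ji}\tilde K_i(n)+\sum_lD_{jl}\tilde K_l(n)\Big]+\tilde\gamma_i. \tag{27}$$

Here $\tilde\gamma_i=\xi^2\sum_jc_j^2\sigma_{nj}^2D_{ji}/\mathcal E_j+\sigma_q^2$. Put $S=\xi\sum_jc_j^2\sigma_{nj}^2+N^2\sigma_q^2/\xi$.

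**Theorem 3.** *Suppose that the laws have all moments finite and that $E|s_j|^{-a}<\infty$ for some fixed $a>0$. Let $N\to\infty$ with $1\le\xi=o(N)$ and $\xi\max_jc_j\le N^{-a}$. Suppose that (12) holds with fixed $L,\delta,p$. Then*

$$\sup_{n\ge0}|MSD(n)-MSD_{\rm IT}(n)|=o\big(\|P(0)\|^2+S\big). \tag{28}$$

Under these conditions the steady-state value of $MSD_{\rm IT}$ is of order $S$. Condition (12) was verified above for $\xi\le c/(w+1/N)$ and, in the setting of Theorem 2(b), for $\xi\le(2-\varepsilon)\phi(\nu)$.

*Proof.* Put $\lambda=\xi/N$, and let $\bar\Phi$ be the transition matrix of $I-\xi\bar D(n)$. By (6), $\|\bar\Phi(n,m)\|\le e^{-\lambda(n-m)/B}$. Use blocks of length $h=\lceil1/(\lambda\log^2N)\rceil\le N$ and set $\tau=\lambda h$. Then $\tau\ge\log^{-2}N$, $\tau\to0$ and $\tau\lceil\log_2h\rceil\to0$. Call a quantity *negligible* if it decays faster than every power of $N$.

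*Step 1: the sum over a block.* Let $Z_j=\sum_nu_j(n)u_j^T(n)$, summed over a block. The Toeplitz data matrix of node $j$ is a submatrix of a circulant of order $N+h-1$. The eigenvalues of this circulant are sums of independent centered variables. By Rosenthal's inequality, their $L^t$ norms are $O(\sqrt N)$ for every fixed $t$. Also, $\|X_j(n)\|^2<N/2$ has negligible probability. Hence $\Pr\{\|Z_j\|>N^{a/2}\}$ is negligible.

Since $\|Z_j\|\le N$, the terms of $\xi\sum_jc_jZ_j$ with $\|Z_j\|>N^{a/2}$ have negligible total expected norm. With these terms set to zero, the summands are independent, positive semidefinite and of norm at most $N^{-a/2}$. Their sum has mean of norm $O(\tau)$. By the matrix Bernstein inequality [13], a deviation from the mean above $\tau/\log N$ has probability at most $2N\exp(-cN^{a/2}/\log^4N)$. Together with (9), this gives

$$\Big\|\xi\sum_n[R(n)-\bar D(n)]\Big\|=o(\tau)$$

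except with negligible probability.

*Step 2: the product over a block.* Stack the matrices $[\xi R(n)]^{1/2}$ of the block into $U$. Let $\mathcal L$ be the strictly lower block-triangular part of $UU^T$. Substitution in the recursion shows that the transition matrix of the block is $I-U^T(I+\mathcal L)^{-1}U$.

By Step 1, $\|U\|^2=O(\tau)$. Following the classical treatment of triangular truncation [14], split $\mathcal L$ dyadically into $\lceil\log_2h\rceil$ direct sums of submatrices of $UU^T$. This gives $\|\mathcal L\|\le\lceil\log_2h\rceil\|U\|^2=o(1)$. Hence $\Phi$ and $\bar\Phi$ differ by $o(\tau)$ over a full block and by $O(\tau)$ over part of one.

*Step 3: long intervals.* For $n-m\le N^{14}$, telescoping over the blocks gives

$$\|\Phi(n,m)-\bar\Phi(n,m)\|\le o(1)\,e^{-\lambda(n-m)/(2B)}$$

except with negligible probability. On the exceptional event use (13) and Hölder's inequality. For $n-m>N^{14}$ use (13) directly. Fix $p''\in(2,p')$, and let $\Delta(n,m)$ be the $L^{p''}$ norm of $\|\Phi(n,m)-\bar\Phi(n,m)\|$. We obtain

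$$\sup_{n\ge m}\Delta(n,m)=o(1),\qquad\sup_n\sum_{m\le n}\Delta^2(n,m)=o(1/\lambda). \tag{29}$$

*Step 4: the driven recursion.* The inequality of arithmetic and geometric means, followed by Jensen's inequality, gives

$$E(N/\|X_j\|^2)^t\le(E|s_j|^{-a})^{2t/a}\qquad\text{for } N\ge2t/a .$$

In particular, $E\big\|X_j/\|X_j\|^2-X_j/\mathcal E_j\big\|^2=o(1/N)$.

Let $\bar P$ solve (3) with $R$ replaced by $\bar D$ and $\|X_j\|^2$ by $\mathcal E_j$, and with $\bar P(0)=P(0)$. Given the inputs, the driving terms are centered and uncorrelated. Hölder's inequality and (29) therefore give

$$\sup_nE\|P(n)-\bar P(n)\|^2=o(\|P(0)\|^2+S).$$

The moments $E\bar P_i^2(n)$ obey (27) without its middle term, and their sum is $O(\|P(0)\|^2+S)$. As an operator on $\ell_1$, the middle term has norm at most $C\lambda\xi\max_jc_j=o(\lambda)$. The first term contracts by a factor at most $1-\lambda/B$. Restoring the middle term thus changes the sum by $o(\|P(0)\|^2+S)$, uniformly in $n$. This proves (28). ∎

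Consider, for example, log-normal inputs with uniform weights and $N^{0.1}\le M=o(N^2/\log^2N)$. The model of [1] is asymptotically exact for $1\le\xi\le(2-\varepsilon)\phi(\nu)$. Above $(2+\varepsilon)\phi(\nu)$ the algorithm diverges in mean square, although the model remains stable over a much wider range.

The divergence established in Section 5.3 comes from rare coincidences of large samples at several nodes. It does not conflict with the simulations of [1], which use $N=32$ and 100 runs.

## 7 CONCLUSIONS

The FC-DNLMS algorithm has been analyzed with its true delay-line inputs and its true normalization. For long filters and inputs with a bounded power ratio, the findings are: 1) The stability limit is of order $1/(w+1/N)$ for all network sizes, weights and rates of power variation. 2) The input law enters this order through the tail parameter $\Psi$, which the kurtosis does not determine. 3) For sub-Gaussian inputs the largest weight matters, and not the sum of the squared weights. 4) Weights proportional to $1/\Psi_j$ are optimal in order. 5) For regular heavy tails, cooperation asymptotically gives no enlargement of the stability range when $M=o(\Psi)$. 6) For Student and log-normal inputs the limit is asymptotic to $2\phi(M/\Psi)$ in the ranges of Theorem 2(b). 7) For slow power variations, the limit of [1] is asymptotically exact when $M/(N\Psi)\to\infty$. Its MSD model is asymptotically exact under the conditions of Theorem 3.

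The exact constants for Gaussian and Laplacian inputs at intermediate network sizes are not determined here.

## APPENDIX

**Proof of Lemma 4**

Put $F=1/\phi(\nu)$. Only pairs of opposite sign contribute negatively to (23), so

$$-2\sum_{h<l}q^{\,l-h}z_lz_h\le\frac q2\Big(\sum_l|z_l|\Big)^2\le\frac k2e^{-\nu k/2}\sum_l\frac{z_l^2}{\theta_l}.$$

The coefficient is always at most $1/(e\nu)$. It is at most $e^{-\nu}$ if $\nu\le1$ and $k\le2$. So it remains to treat $\nu<1$ and $k>2$. In that case $1/e<F<1$ and $q^2=F^k$. Moreover, $t\le e^{t-1}\le F^{1-t}$ for $t\in[0,1]$.

Define the increasing function

$$\chi(t)=\begin{cases}F^{k-1}t,&0\le t\le1,\\F^{k-t},&1\le t\le k-1,\\F/(k-t),&k-1\le t\le k,\end{cases} \tag{30}$$

with $\chi(k)=\infty$. It satisfies $\chi(t)\chi(k-t)=q^2$ on $(0,k)$, and $\chi(t)\le F^{k-t}$ for $t\le k-1$.

Let $t_l=\sum_{i<l}\theta_i$ and $y_l=\sum_{i<l}q^{\,l-i}z_i$, so that $y_{l+1}=q(y_l+z_l)$. Put $V_l=y_l^2/\chi(t_l)$, with $V_l=0$ if $t_l=0$. The lemma follows by summation once we show that

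$$Fz_l^2/\theta_l+2z_ly_l\ge V_{l+1}-V_l .$$

This is clear if $\theta_l=0$. Otherwise write $\theta=\theta_l$, $t=t_l$, $t'=k-t-\theta$, $a=\chi(t)$ and $b=\chi(t')$. Then $ab\le q^2<1$ and $V_{l+1}=b(y_l+z_l)^2$. For $t>0$ we need the form

$$(F/\theta-b)z^2+2(1-b)zy+(1/a-b)y^2$$

to be nonnegative. Its last coefficient is positive, and its determinant is nonnegative exactly when

$$\theta(a+b-2ab)\le F(1-ab). \tag{31}$$

If $t=0$, then $y_l=0$ and $a=0$, and (31) is again the required condition. Since (31) is symmetric in $a$ and $b$, we may assume that $t\ge t'$.

**Case 1: $t'+\theta\le1$.** Here $a=F/(\theta+t')$ and $b\le Ft'$. Inequality (31) is equivalent to $b(\theta/a-2\theta+F)\le t'$. This holds because

$$F(\theta/a-2\theta+F)\le\theta-2\theta F+F^2=\theta(1-F)^2+(1-\theta)F^2\le1 .$$

**Case 2: $t'+\theta>1$.** Put $f=F^\theta$, $d=1-f$, $\sigma=t'/\theta>0$ and $x=f^\sigma$. Since $t<k-1$, we have $b\le a\le fx$. Since $\theta\le F/f$, it suffices to show that $a+b-(2-f)ab\le f$. The left side increases with $a$, because $(2-f)b\le1$. Setting $a=fx$, it suffices to show that

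$$b\,(1-x+xd^2)\le f(1-x). \tag{32}$$

If $\sigma\ge1$, then $1-x\ge d\ge xd$. Together with $b\le fx$, this gives (32).

If $\sigma<1$, put $\omega=\max\{0,2\sigma-1\}$. Since $k-\theta\ge\max\{\theta,2t'\}$,

$$b=F^{k-1}\theta\sigma\le\sigma F^{k-\theta}\le\sigma f^{1+\omega}.$$

Bernoulli's inequality gives $x\le1-\sigma d$. So (32) follows if $f^\omega(\sigma+xd)\le1$.

Now $\sigma+xd\le\sigma+d-\sigma d^2$. This bound is affine and increasing in $\sigma$. It is at most 1 at $\sigma=1/2$ and at most $1+d$ at $\sigma=1$, so it is at most $1+\omega d$. Finally $f^\omega\le1-\omega d$, and the product is at most 1. ∎
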